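# Rational Waiting Exponents of Finite-State Task Systems with Pairwise Blocking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems of $n$ identical finite-state tasks whose only interaction is a binary blocking relation, and which are free from starvation for every $n$. We ask for how many scheduling rounds a task can be kept waiting. The answer is either bounded or $\Theta(n^\alpha)$, where $\alpha\ge1$ is a rational number that can be computed from the system. Conversely, every rational $\alpha\ge1$ occurs, even among systems whose freedom from starvation follows from Sumners' task-level proof rule. Thus a worst-case wait of order $n^{3/2}$ is possible in this model, while one of order $\sqrt n$ or $n\log n$ is not.

## 1 Introduction

A proof that no task starves leaves open how long a task may have to wait. Sumners [12] reduces proofs of fair stuttering refinement to conditions on single task steps, for systems in which tasks hold each other up through a binary blocking relation. He closes by singling out the finite-state systems whose tasks ignore their keys and the states of other tasks when they move, so that blocking is the only interaction. We ask how the longest wait in such a system grows with the number $n$ of tasks. Time is counted in rounds, in each of which every task is scheduled at least once. A queue for a lock gives a wait of order $n$, and nested queues suggest $n^2,n^3,\dots$, so one might expect only integer powers.

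These systems are close to the conjunctive guarded protocols of Emerson and Kahlon [6]. Previous efforts on fairness in those protocols give cutoffs for liveness and deadlock in restricted classes [2, 8]. Jacobs, Sakr and Zimmermann [9] give cutoffs for the existence of a bound on response time, but their bound may depend on $n$ in any way. The closest quantitative result we know is due to Colcombet, Daviaud and Zuleger [3], who use factorization forests to obtain computable rational exponents for max-plus automata and size-change programs. Our first theorem has the same form and also uses factorization forests. We do not derive it from theirs: tasks are conserved and blocking tests a state for emptiness, so every task must have somewhere to go at all times. Work on sequential flows [4, 7] handles such constraints, but it measures how many tokens can be moved rather than how long they can be delayed. We know of no earlier classification of waiting times in this model.

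In this paper we determine all the growth rates that occur in starvation-free systems of this kind. We first extract a hypergraph from a long wait, and bound the length of the wait by its fractional matching number. We then use the same hypergraph to build waits of matching length for every large $n$. Finally, we construct a system for each rational exponent $\alpha\ge1$.

## 2 Preliminaries

A *system* consists of:

- a finite set $Q$ of task states, with $c=|Q|$, and a nonempty set of initial states;
- a relation $\to$ on $Q$ in which every state has a successor and none is its own successor;
- a binary relation "$q$ is blocked by $q'$" on $Q$.

These are the `t-init`, `t-next` and `t-blok` of [12, Section 6]. A *configuration* assigns a state to each of $n$ tasks. It is initial if all these states are initial. A task is *blocked* if its state is blocked by the state of some task. Each step of an execution *picks* a task. If that task is blocked, nothing changes. Otherwise it *moves* to a successor of its state.

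A run from an initial configuration is *fair* if it picks every task infinitely often. The system is *starvation-free* if, for every $n$, every task moves infinitely often in every fair run. In the terms of [12], all fair runs are valid.

A *round* is a finite piece of an execution that picks every task at least once. A *wait* of length $T$ consists of $T$ consecutive rounds, starting from a reachable configuration, in which some task, the *waiter*, does not move. Let $W(n)$ be the supremum of the lengths of waits with exactly $n$ tasks. A wait that repeats a configuration at two round boundaries can be continued forever. Hence the system is starvation-free exactly when every $W(n)$ is finite.

For a family $\mathcal F$ of nonempty subsets of $\{1,\dots,c\}$, the *fractional matching number* is
$$\nu^*(\mathcal F)=\max\Big\{\sum_{A\in\mathcal F}y_A\ :\ y\ge0,\ \sum_{A\ni j}y_A\le1\text{ for all }j\Big\}.$$
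It is $0$ if $\mathcal F$ is empty, and otherwise a rational in $[1,c]$.

**Theorem 1.** *For every starvation-free system, $W(n)+1=\Theta(n^\alpha)$, where $\alpha=\nu^*(\mathcal F)$ for some such family $\mathcal F$. The number $\alpha$ can be computed from the system.*

**Theorem 2.** *For every rational $\alpha\ge1$ there is a starvation-free system with $W(n)=\Theta(n^\alpha)$. It satisfies the task-level progress conditions of [12], when `t-next` is taken to include the condition that the moving task is not blocked.*

The convention in Theorem 2 changes no run.

We use two immediate observations. The first is the substate property noted in [12].

- **(D)** Deleting tasks from a legal sequence of moves leaves a legal sequence of moves.
- **(R)** A sequence of moves can be completed to a round, by inserting picks that change nothing, exactly when the state of each task that does not move is blocked by some state visited during the sequence.

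A downward closed set of vectors over $\mathbb N$ is a finite union of boxes $\{g:g\le u\}$, where $u$ has entries in $\mathbb N\cup\{\omega\}$. Say that a square matrix over $\mathbb N$ *leads* from its vector of row sums to its vector of column sums. Colcombet, Fijalkow and Ohlmann [4] solve the sequential flow problem: given downward closed sets of matrices and of target vectors, one can compute the set of vectors from which some sequence of the matrices leads to a target. All three sets are represented by their boxes.

**Lemma 3.** *One can compute $K\ge1$ with the following properties.*

*(a) If at least $K$ tasks go from $q$ to $q'$ in a round, then there is also a round with any number of additional tasks going from $q$ to $q'$. The original tasks keep their start and end states, and those that did not move still do not.*

*(b) A reachable configuration with at least $K$ tasks in $q$ stays reachable when tasks are added in $q$.*

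*Proof.* The *trace* of a task in a sequence of moves consists of its start state, its end state and its set of visited states. By (D), the set of realizable multisets of traces is downward closed.

Its boxes can be computed by [4]. Let each token carry a desired trace, a current state and the states visited so far. Allow the matrices in which one token moves while the others stay in states that do not block it, together with all smaller matrices. Take as targets the vectors in which every token has completed its trace.

Let $K_0\ge1$ exceed every finite entry of the boxes. A trace of multiplicity at least $K_0$ can then be given any larger multiplicity. This does not affect the condition in (R), which depends only on the set of traces. At most $c2^c$ traces end in a given state, so $K=c2^cK_0$ works. ∎

## 3 Reduction of a Wait to a Hypergraph

Fix a starvation-free system. In this section and the next, all constants can be computed from the system. Put
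$$m=2K+2,\qquad N=m^{2^c},\qquad L=c^N.$$
Consider a wait of length $T\ge1$ with $n\ge cK+c$ tasks. Our goal is to associate with it a family $\mathcal F$ such that $T=O(n^{\nu^*(\mathcal F)})$.

**Witnesses.** Fix a set $Z$ of $cK$ tasks containing the waiter. For each round $t$, choose distinct tasks $w_1(t),\dots,w_c(t)$ outside $Z$ so that every state visited in round $t$ is visited by one of them or by a task of $Z$.

Assign the tasks outside $Z$ to groups $1,\dots,c$. Call a round $t$ *good* if $w_j(t)$ is in group $j$ for every $j$. A random assignment makes each round good with probability $c^{-c}$, so we can fix an assignment with at least $Tc^{-c}$ good rounds.

Let $G_j$ be the directed multigraph on $\{0,\dots,T\}\times Q$ with one edge for each task of group $j$ and each round $t$. This edge leads from $(t-1,q)$ to $(t,q')$, where $q$ and $q'$ are the states of the task before and after the round. A path in $G_j$ may follow different tasks in different rounds.

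**Lemma 4.** *Let $u<v$ be good rounds. For each $j$, take edge-disjoint paths in $G_j$ from the start of $u$ to the start of $v$, one of which follows $w_j(u)$ in round $u$. Then there is a round whose tasks are these paths and the members of $Z$, with the corresponding start and end states, in which the waiter does not move.*

*Proof.* In each original round, keep $Z$ and the tasks whose edges are used. By (D) their moves remain legal, and after renaming tasks the pieces fit together. Every state visited in round $u$ is still visited. A task that never moves follows, in round $u$, an original task that did not move, and that task was blocked by a visited state. So (R) applies. ∎

**A tree of bounded height.** To each interval of rounds and each group $j$ associate a relation on tuples of at most $N$ states. It relates $x$ to $y$ if there are edge-disjoint paths in $G_j$ across the interval, the $i$th leading from $x_i$ to $y_i$. Concatenating intervals composes the relations. Thus the intervals take values in the finite semigroup $S$ of $c$-tuples of relations.

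Simon's factorization forest theorem [11] gives an ordered tree of height at most $h=9|S|$ whose leaves are the rounds. Each inner node has at least two children. If it has three or more, they all have the same idempotent value.

Consider a node with $r\ge3$ children, whose boundaries are $t_0<\dots<t_r$. Let $E$ be their common relation for group $j$. It is transitive. Put two states in the same *class* if they are equal or are related by $E$ in both directions. Along $t_0,\dots,t_r$, a task of group $j$ never returns to a class it has left, so it changes class at most $c-1$ times.

The task is *steady* at the $i$th child if $L<i\le r-L$ and its states at $t_{i-1-L},\dots,t_{i+L}$ lie in one class. No task is steady at a child of a binary node. For every node, therefore,
$$\text{a given task is unsteady at no more than }c(2L+1)\text{ of its children.}\tag{1}$$

**Selecting rounds.** The *type* of a good round $t$ records:

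- its depth, and the states of the tasks of $Z$ at its start;
- for each $j$ and each ancestor of $t$, including $t$ itself, the state of $w_j(t)$ at the start of that ancestor, and whether $w_j(t)$ is steady there.

There are boundedly many types. Keep the good rounds of a most frequent type.

Let $M$ be a constant, to be fixed in Section 4. Call a node *wide* if at least $M$ of its children contain kept rounds. Process the depths from the bottom up. At each depth, discard either all rounds below wide nodes or all rounds below the other nodes, whichever are fewer. Only whole subtrees are discarded, so the deeper nodes that remain keep their status.

We are left with a set $Y$ of $\Omega(T)$ rounds. At each depth, either all ancestors of these rounds are wide or none is. In the first case we call the depth wide.

For a wide depth $p$, let $A_p$ be the set of $j$ for which $w_j(t)$ is unsteady at the ancestor of $t$ at depth $p+1$. This set is the same for all $t\in Y$. Informally, it lists the groups whose witnesses are used up at depth $p$. Define
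$$\mathcal F=\{A_p: p\text{ is wide}\}.$$

**Lemma 5.** *If $\emptyset\notin\mathcal F$, then $T\le Cn^{\nu^*(\mathcal F)}$ for a constant $C$.*

*Proof.* We use an entropy count of the kind familiar from bounds on joins [1]. Choose $t\in Y$ uniformly. Let $V_p$ be its ancestor at depth $p$, and put $\eta_p=H(V_{p+1}\mid V_p)$. Then $\log|Y|=\sum_p\eta_p$, and $\eta_p\le\log M$ if $p$ is not wide.

For each $j$, the chain rule for mutual information and (1) give
$$\log n\ \ge\ \sum_p I\big(w_j(t);V_{p+1}\mid V_p\big)\ \ge\sum_{p\text{ wide},\ j\in A_p}\big(\eta_p-\log(c(2L+1))\big).$$
Let $C_1=(c(2L+1))^h$. The numbers
$$y_A=\frac1{\log(C_1n)}\sum_{p\text{ wide},\ A_p=A}\eta_p$$
satisfy the constraints defining $\nu^*(\mathcal F)$. Hence $\log|Y|\le\nu^*(\mathcal F)\log(C_1n)+h\log M$. ∎

## 4 Reduction to a Bounded Number of Tasks

We now show that the family $\mathcal F$ obtained from one wait gives long waits for all large numbers of tasks.

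**Lemma 6.** *Let $m_A\ge m$ be integers, for $A\in\mathcal F$. If $n'\ge cK+\sum_{j=1}^c\prod_{A\ni j}m_A$, then $W(n')+1\ge\prod_{A\in\mathcal F}m_A$.*

We will arrange a bounded number of tasks to behave like an odometer, and then enlarge the odometer by Lemma 3. The main difficulty is to return steady witnesses to their starting states so that they can be used again. They must all return together, along edge-disjoint paths.

**Lemma 7.** *Let $E$ be the relation, for one group, of the children of a node with at least three children. Suppose that*
$$x\,E\,y,\qquad y\,E\,y'\,E\,y',\qquad x'\,E\,x'\,E\,x,$$
*and that $x'_i$ and $y'_i$ lie in the same class for every $i$. Then $y\,E\,x$.*

*Proof.* First restrict $x'$ and $y'$ to the $r$ indices belonging to one class. Concatenate $r$ copies of the graph of one child. The resulting graph again has relation $E$. Add a source with an edge to each $y'_i$ in the first layer, and a sink with an edge from each $x'_i$ in the last layer.

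Remove fewer than $r$ edges. Since $y'Ey'$, there were $r$ edge-disjoint paths from the source through all the copies, the $i$th visiting $y'_i$ at every boundary. One of them survives, say the $i$th. Likewise, for some $k$, a path to the sink that visits $x'_k$ at every boundary survives. Some copy has lost no edge. It contains a path from $y'_i$ to $x'_k$, because these states are in one class and $y'_iEy'_i$. So the source is still connected to the sink. By Menger's theorem, the original graph joins them by $r$ edge-disjoint paths.

Thus, class by class, $y'$ is related to a permutation of $x'$. Realize all these relations in one child. Paths for different classes share no vertex, since a common vertex would relate the classes in both directions. Hence $y'\,E\,\pi x'$ for a permutation $\pi$ of the indices, and so $y\,E\,\pi x$.

It follows that $x\,E\,\pi x$, and therefore $\pi^kx\,E\,\pi^{k+1}x$ for every $k$. Some power of $\pi$ is the identity, so $y\,E\,x$. ∎

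*Proof of Lemma 6.* We may assume that $d=|\mathcal F|$ is positive. Note that $d\le2^c$.

**A homogeneous subtree.** Choose one wide depth for each member of $\mathcal F$. Call these depths *levels* $1,\dots,d$, from the root down. From now on $A_p$ and $m_p$ denote the set and the integer belonging to level $p$.

Colour each pair $u<v$ of rounds in $Y$ by recording, for each $j$:

- whether $w_j(u)=w_j(v)$;
- the states of $w_j(u)$ at the starts of all ancestors of $v$, and those of $w_j(v)$ at the starts of all ancestors of $u$.

We use the following Ramsey theorem. Given $d$, $m$ and a number of colours, there is an $R$ such that every colouring of the pairs of leaves of the complete ordered $R$-ary tree of depth $d$ has a complete $m$-ary subtree of depth $d$ on which the colour depends only on the level at which the two leaves split. This follows from the Ramsey property of finite convexly ordered ultrametric spaces [10], applied once for each level. Exhaustive search finds an $R$ that works for all $d\le2^c$. Set $M=(L+1)R$.

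Descend from the root through nodes containing rounds of $Y$. At a level, choose $R$ children whose indices differ by at least $L+1$. At any other depth, choose one child. The Ramsey theorem leaves a homogeneous set of $m^d$ rounds. We identify them with their *addresses* in $\{0,\dots,m-1\}^d$, ordered lexicographically.

If the $j$th witnesses agree for rounds that split at level $p$, then they agree for rounds that split at any deeper level, by comparison with a third round. So there is an $e_j\in\{0,\dots,d\}$ such that $w_j(u)=w_j(v)$ exactly when $u$ and $v$ agree in their first $e_j$ coordinates. Put
$$D_j=\{p\le e_j: j\in A_p\}.$$
By homogeneity and the common type, the state of $w_j(v)$ at the start of $u$ is a fixed state $q_j^=$ if $v=u$. If the two rounds split at level $p$, it is a fixed state $q_{j,p}^<$ or $q_{j,p}^>$, according as $v<u$ or $v>u$.

**The odometer.** For each address $u$ we define a configuration $X(u)$. It contains the tasks of $Z$, in the states given by the common type. For each $j$ it also contains one task for each *label* $\iota\in\{0,\dots,m-1\}^{D_j}$.

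If $\iota=u|_{D_j}$, this task is in state $q_j^=$. Otherwise let $p$ be the first level in $D_j$ with $\iota_p\ne u_p$. The task is in $q_{j,p}^<$ if $\iota_p<u_p$, and in $q_{j,p}^>$ if $\iota_p>u_p$. Each group has at most $N$ labels.

We claim that for consecutive addresses $u<v$ there are paths as in Lemma 4 that take each label from its state in $X(u)$ to its state in $X(v)$.

Fix $j$, and write $D=D_j$ and $e=e_j$. Let $u[\iota]$ be $u$ with its coordinates in $D$ replaced by $\iota$, and put $\varphi_u(\iota)=w_j(u[\iota])$. The tasks $\varphi_u(\iota)$ are distinct, and at the start of $u$ they have the states prescribed by $X(u)$. We use downward induction on the level $p$ at which $u$ and $v$ split.

*Case 1: $p>e$.* Then $\varphi_u=\varphi_v$, and we follow these tasks.

*Case 2: $p\in D$.* Then $u|_D$ and $v|_D$ are consecutive labels. For $\iota\le u|_D$, follow $\varphi_u(\iota)$. The address $u[\iota]$ splits from $v$ at the first level where $\iota$ differs from $v|_D$, so this task arrives in the required state. Symmetrically, follow $\varphi_v(\iota)$ for $\iota\ge v|_D$. Different labels give different tasks, because $D\subseteq\{1,\dots,e\}$.

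*Case 3: $p\le e$ and $p\notin D$.* Then $j\notin A_p$. Let $J$ and $J'$ be the children of the splitting node that contain $u$ and $v$, and let $E$ be their relation. Let $u^\circ$ be the first selected round in $J$.

Since $u^\circ|_D=v|_D$, the tasks $\varphi_{u^\circ}(\iota)$ at the start of $J$ form the same tuple of states as the tasks $\varphi_v(\iota)$ at the start of $J'$. Call this tuple $x$. Let $y$ be the tuple of states of the tasks $\varphi_u(\iota)$ at the end of $J$. Follow the tasks $\varphi_{u^\circ}(\iota)$ up to $u^\circ$, use the induction hypothesis from $u^\circ$ to $u$, and then follow the tasks $\varphi_u(\iota)$. This gives $xEy$.

For each $\iota$, a single class contains the states of $\varphi_u(\iota)$ at the $L+1$ boundaries beginning with the end of $J$, and those of $\varphi_v(\iota)$ at the $L+1$ boundaries ending with the start of $J'$. To see this, distinguish two possibilities.

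- If $\iota$ agrees with $u$ at the levels of $D$ before $p$, then $u[\iota]$ lies in $J$ and $v[\iota]$ lies in $J'$. The two tasks are steady at these children, and by the common type they start them in the same state.
- Otherwise $u[\iota]$ and $v[\iota]$ split from both $u$ and $v$ at the same earlier level, on the same side. Both tasks then have one and the same state at the starts of $J$ and $J'$, so they remain in its class in between. The boundaries in question lie in between, by the spacing of the children.

Since $L=c^N$, each of the two tuples of tasks repeats a tuple of states on its $L+1$ boundaries. The repeated tuples serve as $y'$ and $x'$ in Lemma 7, which gives $yEx$.

Now follow the tasks $\varphi_u(\iota)$ to the end of $J$. Cross the children between $J$ and $J'$, of which there is at least one, using $yEx$. Then follow the tasks $\varphi_v(\iota)$ to the start of $v$.

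In every case the label $u|_D$ follows $w_j(u)$ in round $u$. This proves the claim. By Lemma 4, a round leads from $X(u)$ to $X(v)$ without moving the waiter. By (D), the first configuration of the odometer is reachable.

**Enlarging the odometer.** Define configurations by the same rule, with coordinate $p$ now ranging over $m_p$ values. Take two consecutive addresses. In each coordinate, their values cut the range into one or two single points and at most two intervals. Since $m=2K+2$, we can shrink the range to $m$ values by repeatedly shortening an interval that has more than $K$ values. The result is a pair of consecutive addresses of the small odometer.

The start and end states of a label depend only on the pieces containing its coordinates. So, for each pair $(q,q')$, the number of tasks going from $q$ to $q'$ is either the same in both odometers, or is at least $K$ in the small one and greater in the large one. Lemma 3(a) supplies the required round. In the same way, Lemma 3(b) shows that the first configuration is reachable.

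Finally, some $K$ tasks of $Z$ share one state in all the configurations. By Lemma 3 we can add tasks in that state until there are exactly $n'$. We obtain a wait of length $\prod_pm_p-1$. ∎

*Proof of Theorem 1.* If $\emptyset\in\mathcal F$, letting $m_\emptyset$ grow in Lemma 6 makes some $W(n')$ infinite. So this never happens. Let $\alpha$ be the largest $\nu^*(\mathcal F)$ among the finitely many families that arise from waits, or $0$ if none arises. Lemma 5 gives the upper bound.

For the lower bound we may assume $\alpha>0$. Take a family attaining $\alpha$ and an optimal vector $y$. Put $\varepsilon=1/(2cN)$ and $m_A=m\lfloor(\varepsilon n)^{y_A}\rfloor$. For $n\ge\max(2cK,1/\varepsilon)$ we have $\prod_{A\ni j}m_A\le N\varepsilon n$ for every $j$, so Lemma 6 applies with $n'=n$. It gives $W(n)+1\ge(\varepsilon n)^\alpha$.

We have thus computed $C$ and $n_0$, without knowing $\alpha$, such that
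$$n^\alpha/C\ \le\ W(n)+1\ \le\ Cn^\alpha\qquad(n\ge n_0).$$
List the finitely many possible values of $\nu^*$, and choose $n\ge n_0$ so large that the corresponding intervals are disjoint. A finite search computes $W(n)$, which identifies $\alpha$. ∎

## 5 Example – Clocks, Workers and Customers

We prove Theorem 2 by constructing the rational exponents in $[1,2)$ and then showing how to add $1$. Call a system *certified* if it has the following two properties.

- **(C1)** In every reachable configuration, the graph with an arc from each task to each of its blockers is acyclic.
- **(C2)** If a state that blocks $q$ can be reached from a cycle of $\to$, then that cycle contains a state blocked by $q$.

Such a system has the functions required in [12, Section 4]. Take reachability as the invariant, and let `t-nlock` be the length of the longest blocking path from a task. Given $q$ and $q'$, consider the paths of $\to$ from $q'$ to a blocker of $q$ in which no state before the last is blocked by $q$. Their lengths are bounded, by (C2). Let `t-noblk`$(q,q')$ say that there is no such path. Let `t-nstrv`$(q,q')$ be one more than the greatest length, or $1$ if there is none.

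Then `t-noblk` excludes blocking. An unblocked move of the second task preserves `t-noblk`, and it decreases `t-nstrv` if `t-noblk` still fails afterwards. Also, `t-nlock` decreases from a task to its blocker. These are the four progress conditions of [12].

For lower bounds we use *stalls*. A stall of length $T$ is an execution from an initial configuration, with $T$ marked instants, in which some task never moves. At each mark, every task must either be blocked or have moved since the previous mark (since the start, for the first mark). Picking the blocked tasks at each mark turns it into a wait of length $T$.

### The system

Fix integers $1\le a\le b$. For $j\in\{1,\dots,b\}$, let $D_j=\{j,\dots,j+a-1\}$, reduced modulo $b$ into $\{1,\dots,b\}$. Each *letter* $p\in\{1,\dots,b\}$ lies in exactly $a$ of these sets. Put $P=8b+9$.

The system is defined in Figure 1. The *lag* of a worker behind a clock is the clock's phase minus the worker's position, modulo $P$. A lag is *closed* if it is not open.

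> **Figure 1: A system with exponent $2-a/b$.**
>
> *States and moves.*
>
> - A *customer* follows $\mathit{wait}\to\mathit{serve}\to\mathit{done}\rightleftarrows\mathit{done}'$. It starts in $\mathit{wait}$ or $\mathit{done}$.
> - A *clock* has a phase in $\mathbb Z_P$ and a letter, initially $0$ and $1$. Each move increments the phase. On leaving phase $0$ it chooses any letter, and otherwise it keeps its letter.
> - A *worker* of kind $j$ cycles through the positions $\mathbb Z_P$, starting at $2b+2$. Between positions $0$ and $1$ it visits a state $\mathit{use}_j$. This state is never blocked, and counts as position $1$ when blocking others.
>
> *Blocking.*
>
> 1. $\mathit{wait}$ is blocked by $\mathit{serve}$, $\mathit{serve}$ by a clock in phase $0$, and a clock in phase $2$ by $\mathit{serve}$.
> 2. A clock in phase $s$ is blocked by a clock in phase $s-1$. A worker at position $w$ is blocked by any worker at position $w-(4b+4)$.
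> 3. A clock is blocked by a worker with lag $2b+1$. A worker is blocked by a clock for which its lag is closed.
> 4. A clock in phase $0$ is blocked by $\mathit{use}_1$. A worker of kind $j$ at position $0$ is blocked by $\mathit{use}_{\min(j+1,b)}$.
>
> *Open lags for kind $j$ behind a clock with letter $p$.* Here $O$ is the set of odd integers in $[-2b-1,2b+1]$.
>
> | Phase | Open lags |
> |---|---|
> | $0$ | $O\cup\{0\}$ |
> | $1$ | $O\setminus\{1\}$ |
> | $2,\dots,4b+2$, with $p\in D_j$ | $O\setminus[-2p,2p]$ |
> | $2,\dots,4b+2$, with $p\notin D_j$ | $O\cup(-2p,2p]$ |
> | all others | $O$ |

A customer can be held in $\mathit{serve}$ for a long time only while workers of every kind pass through their use states. A worker cannot record in its own state whether it may be used again, because it observes nothing. That information is stored in its lag instead. Rule 2 is the usual asynchronous unison [5], and the lags are arranged like the reward order of parity games [13].

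**Lemma 8.** *The system is certified. A task in any state other than $\mathit{wait}$ moves within $O(n)$ rounds.*

*Proof.* Let the *time* of a clock or worker be its phase or position, counted without reduction modulo $P$. The lag $-2b-2$ is always closed, and the lag $2b+1$ is always open. Rules 2 and 3 maintain three invariants:

- clock times differ by at most $1$;
- worker times differ by at most $4b+4$;
- a clock time minus a worker time lies in $[-2b-2,2b+1]$.

We identify this last difference with the lag. By the choice of $P$, rule 2 blocks a task only by one with a smaller time. If a clock exists, rule 2 never blocks a worker.

A blocking cycle cannot contain a use state or $\mathit{wait}$. It cannot contain $\mathit{serve}$, which would require clocks in both phases $0$ and $2$. Without clocks, time decreases along all remaining arcs. With clocks, the cycle passes from a clock with time $s$ to the next clock either directly or through a worker with time $s-2b-1$. Either way that clock has time less than $s$, because the lag $2b+1$ is open and maximal. This proves (C1).

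Every clock state and every worker state blocks a state on each clock cycle and on each worker cycle. The state $\mathit{serve}$ is blocked only by clocks, and it blocks phase $2$. The only blocker of $\mathit{wait}$ cannot be reached from a cycle, and the done states block nothing. This proves (C2).

Suppose there is a clock, and consider a period in which the least clock time is $s$. Each worker visits its use state at most once in this period, and a visit meets at most two rounds. If $s\equiv2$, then $\mathit{serve}$ is unblocked, and the same holds for each customer's visit to it. Disregard the $O(n)$ rounds that meet these visits.

In the first remaining round, every worker with time $s-2b-1$ advances, since all clocks have time $s$ as long as such a worker exists. In the second, every clock with time $s$ moves. So the least clock time increases within $O(n)$ rounds. A clock, a worker or a customer in $\mathit{serve}$ that stands still permits only boundedly many such increases.

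Without clocks, $\mathit{serve}$ is never blocked. While the least worker time is constant, only $O(n)$ rounds meet a use state, and in any other round all workers with least time advance. The conclusion follows in the same way. ∎

**Lemma 9.** *$W(n)=O(n^{2-a/b})$.*

*Proof.* By Lemma 8 we may assume that the waiter is in $\mathit{wait}$. Then $\mathit{serve}$ is occupied at some instant of every round. In all but $2n$ rounds, one customer stays in $\mathit{serve}$ throughout. At some instant of such a round a clock has time $\sigma P$ for an integer $\sigma$, and we assign the round to *session* $\sigma$. No clock leaves phase $2$ while a customer is in $\mathit{serve}$. So each customer meets at most one session, and at most $n$ sessions have rounds.

Say that a worker is *used* in session $\sigma$ if it leaves position $0$ while all clocks have time $\sigma P$. Let $\lambda_\sigma$ be the minimum, over $j$, of the number of workers of kind $j$ used in this session.

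*A session has $O(1+\lambda_\sigma)$ rounds.* Once one clock has time $\sigma P$, the clocks with time $\sigma P-1$ are unblocked. Once one has time $\sigma P+1$, position $0$ is blocked, so the use states empty and the remaining clocks move within two rounds. It therefore suffices to bound the number $R$ of full rounds during which all clocks have time $\sigma P$. Number these rounds $1,\dots,R$.

After round $1$, no worker has lag $2b+1$. No further worker arrives at position $0$, since lag $1$ is open and lag $2$ is closed. The clocks can now be blocked only by $\mathit{use}_1$, so this state is occupied in each of rounds $2,\dots,R$.

Suppose that $\mathit{use}_j$ is occupied in round $t$, with $j<b$. Its occupant stood at position $0$ throughout rounds $2,\dots,t-2$, where only $\mathit{use}_{j+1}$ could block it. By induction, every use state is occupied in each of rounds $2,\dots,R-2b$. Each visit meets at most two rounds, so $R\le2\lambda_\sigma+2b+1$.

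*Reuse is restricted.* Fix one clock, and consider the letters it chooses between sessions $\sigma<\sigma'$. Let $p$ be the largest. We claim that
$$\text{if a worker of kind }j\text{ is used in both sessions, then }p\notin D_j.\tag{2}$$
The worker has lag $0$ when it is first used. A lag decreases only by one at a time, and only from an open value. The lag $-2p$ is closed throughout, so the lag stays at least $-2p$.

Suppose $p\in D_j$. After the clock chooses $p$, all lags in $[-2p,2p]$ are closed for $4b+1$ consecutive phases. The lag therefore reaches at least $2p$. The value $2p$ then stays closed through session $\sigma'$, so the lag cannot return to $0$. This proves (2).

*Counting.* Let $\Lambda=\sum\lambda_\sigma$, over the sessions that have rounds. We may assume $\Lambda>0$. Choose $\sigma$ with probability $\lambda_\sigma/\Lambda$. For each $j$, choose $\tau_j$ uniformly from a fixed set of $\lambda_\sigma$ workers of kind $j$ used in session $\sigma$.

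Let $U_p$ be the number of letters at least $p$ chosen before session $\sigma$. Then $U_1=\sigma$, $U_{b+1}=0$, and $U_p$ determines $U_{p+1}$. If $p\in D_j$, then (2) shows that $\tau_j$ and $U_{p+1}$ together determine $U_p$. Hence
$$\log n\ \ge\ I(\tau_j;\sigma)+H(\tau_j\mid\sigma)\ \ge\ \sum_{p\in D_j}H(U_p\mid U_{p+1})+\mathbb E\log\lambda_\sigma .$$
Averaging over $j$ gives $\log n\ge\frac abH(\sigma)+\mathbb E\log\lambda_\sigma$. Since $H(\sigma)\le\log n$,
$$\log\Lambda=H(\sigma)+\mathbb E\log\lambda_\sigma\le(2-a/b)\log n.$$
The wait has length $O(n+\Lambda)$, as required. ∎

**Lemma 10.** *For all large $n$ there is a stall with $n$ tasks and length $\Omega(n^{2-a/b})$.*

*Proof.* Take the largest $k$ with $(b+1)k^b+2\le n$. Use one clock, $k^b+1$ customers in $\mathit{wait}$, and $k^b$ workers of each kind. The remaining tasks start in $\mathit{done}$. Divide the workers of kind $j$ into batches of size $k^{b-a}$, indexed by $\{0,\dots,k-1\}^{D_j}$.

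Index the first $k^b$ returns of the clock to phase $0$ by the base-$k$ numerals $i_b\cdots i_1$, in increasing order. These are the sessions. Between consecutive sessions, the clock chooses as its letter the index of the highest digit that changes. Session $i$ uses the batch of kind $j$ with index $i|_{D_j}$. Between two uses of a batch, the largest letter is the highest index at which the two numerals differ, so it is not in $D_j$.

By default, after each clock move we let the workers advance, one at a time, as far as they can. Consider a worker resting at lag $2\rho\ne0$. By the table, it returns to this lag after each clock move outside phases $2,\dots,4b+2$. Those phases, with letter $p$, have the following effect:

- if $|\rho|>p$, then $\rho$ is unchanged;
- if $|\rho|\le p$, then $\rho$ becomes $p$ when $p\in D_j$, and $-p$ otherwise.

A worker that has never been used has $\rho=-b-1$. After a use we will leave it with $\rho=-1$. If the largest letter since then is $p\notin D_j$, it has $\rho=-p$.

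So a batch that is due in the next session has negative lag at the end of phase $4b+2$. From then on we let its workers move only from lag $1$. The clock makes $4b+7$ more moves before the session, so the whole batch reaches lag $0$ and stands at position $0$ when the session begins.

In the session, first move a new customer to $\mathit{serve}$. Then repeat the following $k^{b-a}$ times:

1. Move one worker from each batch into its use state, in the order $j=1,\dots,b$.
2. Move every customer in a done state, and mark the instant.
3. Advance the $b$ workers to lag $-2$.

At each mark, every task that did not move in steps 1 and 2 is blocked by rule 1, 3 or 4. At the end of the session, move the clock to phase $1$ and let the customer leave $\mathit{serve}$. One customer never moves, and there are $k^{2b-a}$ marks. ∎

### Adding one to the exponent

**Lemma 11.** *Let $\alpha\ge1$. Suppose a certified, starvation-free system has $W(n)=O(n^\alpha)$ and has stalls of length $\Omega(n^\alpha)$ for all large $n$. Then there is a system with the same properties for $\alpha+1$.*

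*Proof.* Call the original states *plain*. Replace each move into $q$ by a move into a new state $q^1$, followed by $q^1\to q^2\to q$. The *transit* states $q^1$ and $q^2$ block the same plain states as $q$ does.

Add *ring* tasks, which start in $r_0$ and follow
$$r_0\to\mathit{busy}\to r_1\to r_2\to r_3\to r_0.$$
The remaining blocking rules, for all plain $q$, are:

- $r_i$ is blocked by $r_{i-1}$, with indices modulo $4$, and $r_0$ and $r_2$ are also blocked by $\mathit{busy}$;
- $q^1$ is blocked by $\mathit{busy}$, $\mathit{busy}$ by $q^2$, $q^2$ by $r_3$, and $r_3$ by $q^1$.

Give the ring tasks times as before, counting $\mathit{busy}$ as $r_1$. Their times differ by at most $1$, so $\mathit{busy}$ and $r_3$ are never occupied together. Every execution projects to one of the original system: drop the ring, identify $q^1$ and $q^2$ with $q$, and keep only the picks of tasks in plain states.

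*Certification.* Plain states block only plain states. By the original (C1), a blocking cycle therefore contains no plain state. A cycle through a transit state would contain both $\mathit{busy}$ and $r_3$. Within the ring, $\mathit{busy}$ has no blocker, and all arcs that do not enter it decrease time. This gives (C1).

Every ring state and every transit state blocks a state of the ring. The only ring states blocked by non-ring states are $\mathit{busy}$ and $r_3$, and each of them blocks a transit state on every non-ring cycle. Together with the original (C2), this gives (C2).

*Upper bound.* We show that the least ring time increases within $O(n)$ rounds. While a task stays in $\mathit{busy}$, no task enters a state $q^2$, and those states are unblocked. So each stay in $\mathit{busy}$ meets $O(1)$ rounds. This settles the cases in which the least time is $0$, $1$ or $2$ modulo $4$.

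In the remaining case $r_3$ is occupied. Then the states $q^2$ are blocked and the states $q^1$ are not. Each task makes at most one visit to a state $q^1$, so only $O(n)$ rounds meet such a visit. In any other round all tasks in $r_3$ move.

A ring task or a task in transit that stands still permits only boundedly many increases of the least ring time. So it moves within $O(n)$ rounds. If there are no ring tasks, transit states are never blocked. In either case, for a suitable constant $\kappa$, every non-ring task is picked in a plain state within any $\kappa n$ consecutive rounds. These rounds project to a round of the original system, with at most $n$ tasks. The new waiting time is therefore $O(n^{\alpha+1})$. It is finite for every $n$, so the new system is starvation-free.

*Lower bound.* Take a stall with $\lfloor n/2\rfloor$ tasks and add $k=\lceil n/2\rceil$ ring tasks. Replay the moves leading up to each mark with the ring in $r_0$. Each task that moves stops in the first transit state of its last move.

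Now pass the ring tasks one at a time through $\mathit{busy}$ to $r_1$. Mark the instants at which the first $k-1$ of them are in $\mathit{busy}$. At each of these, the task in $\mathit{busy}$ has just moved and every other task is blocked. Afterwards complete the moves in transit, and take the ring through $r_2$ and $r_3$ back to $r_0$. Each original mark gives $k-1$ marks. ∎

*Proof of Theorem 2.* Write $\alpha=g+2-a/b$ with integers $g\ge0$ and $1\le a\le b$. Lemmas 8–10 give the exponent $2-a/b$. Apply Lemma 11 $g$ times. ∎

## 6 Further Consequences and Considerations

A system with no blocking has exponent $0$. So the exponents of starvation-free systems are exactly $0$ and the rationals at least $1$. The case $a=1$, $b=2$ of Figure 1 has waiting time $\Theta(n^{3/2})$.

The exponent also governs progress in a specification. Suppose that a starvation-free system has functions `t-map` and `t-rank` as in [12]. The rank decreases with each move that leaves the mapped state unchanged, so a task makes fewer than $c$ such moves in succession. The greatest number of rounds for which a task can go without a specification step therefore lies between $W(n)$ and $c(W(n)+1)$.

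Our results concern finite-state tasks that interact only by blocking. They do not cover the Bakery algorithm of [12], which uses unbounded tickets, keys and a shared maximum. The procedure for computing $\alpha$ involves very large constants, and we have not determined the complexity of the problem. Finally, the clock in Figure 1 chooses its letters nondeterministically. We do not know which exponents occur when every state has exactly one successor.
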